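# The Limits of Weighted Influences for Maximum Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence-based methods for maximum consensus (MaxCon) treat a point as an outlier when it often changes the feasibility of a random subset. Zhang et al. (CVPR 2022) studied two ways of weighting these subsets: Bernoulli sampling and sampling at a fixed Hamming level. We determine what can be achieved, in the worst case, by *any* weighting that treats the points symmetrically.

Consider quasi-convex residuals with $p\ge2$ parameters and a unique MaxCon solution with $m$ outliers, where $m/p$ exceeds an absolute constant. Put $\kappa=\sqrt{mp\log(m/p)}$. We construct regression data in which half of the outliers have an inlier twin, whose influence agrees with theirs to within $e^{-\Omega(\kappa)}$ under every such weighting. Conversely, one signed combination of Bernoulli weightings, depending only on $m$ and $p$, separates outliers from inliers by $e^{-O(\kappa)}$ on all such data. For line fitting, the best guaranteed separation is thus $\exp(-\Theta(\sqrt{m\log m}))$.

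For $p\ge3$ and known $m$, we also show that $e^{\Theta(\kappa)}$ samples are necessary and sufficient for methods that remove one basis point at a time, guided only by sampled feasibility tests. The lower bound allows re-estimation, adaptive weights and local expansion.

## 1. Introduction

Fitting a model to contaminated data is a basic task in computer vision, and MaxCon is a standard way to pose it. Given data $\mathcal X=\{\boldsymbol x_i\}_{i=1}^n$, a residual $r$ and a tolerance $\varepsilon>0$, one solves

$$\max_{\boldsymbol\theta\in\Omega,\ \mathcal I\subseteq\mathcal X}|\mathcal I|\qquad\text{s.t.}\quad r(\boldsymbol x_i,\boldsymbol\theta)\le\varepsilon\quad\forall\,\boldsymbol x_i\in\mathcal I.\tag{1}$$

We assume throughout that $\Omega\subseteq\mathbb R^p$ is convex, that the residuals are quasi-convex, and that every subset has a minimax fit. Our examples are all *regression data*: the residual is $|\boldsymbol a_i^T\boldsymbol\theta-b_i|$, and the last entry of $\boldsymbol a_i\in\mathbb R^p$ is $1$. For $p=2$ this is line fitting.

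RANSAC [1] attacks (1) by random hypotheses, without a guarantee of optimality. Tree search [2] is exact but can be very slow, as the hardness results of [3] would suggest. A more recent family of methods ranks the points by their influence on a Boolean function [4, 5, 6], and has also led to quantum algorithms [7, 8]. This paper concerns the limits of that family.

### 1.1. Influence and consensus maximisation

A subset $S$ is *feasible* if one model fits all of it within $\varepsilon$. Let $f(S)=0$ for feasible $S$ and $f(S)=1$ otherwise. This function is monotone. The influence of a point is the probability that adding it to, or removing it from, a random subset changes $f$.

Tennakoon et al. [5] showed that outliers have the larger influences on "ideal" data, whose structures barely overlap. Their algorithm repeatedly removes the most influential point of a basis. Zhang et al. [6] extended the analysis to the Bernoulli($q$) and Hamming($k$) measures.

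For a single ideal structure with $m$ outliers, Theorem 3.1 of [6] gives a gap of at least $(1-q)^{m-1}\Pr[\mathrm{Bin}(n-m,q)>p]$ between outliers and inliers. For fixed $p$ and $m\le n/2$, a suitable $q$ keeps this above a positive constant. For overlapping structures, [6] gives an expression for the influences, but no bound on the gap.

### 1.2. Motivation of this paper

Influences have to be estimated, so the size of the gap matters as much as its sign. The authors of [6] point out that their two families are a small part of the possible weightings. We ask how large a gap the best weighting can guarantee when nothing is assumed about overlaps.

Our contributions, for data with a unique solution and $m/p$ above an absolute constant, are as follows.

- For $p\ge2$, no symmetric weighting, even one chosen after seeing the data, guarantees a gap above $e^{-\Omega(\kappa)}$ (Theorem 3.3).
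- A signed combination of Bernoulli weightings, depending on $m$ and $p$, attains $e^{-O(\kappa)}$ (Theorem 3.4). The exponent is therefore tight in both parameters.
- For $p\ge3$, the same exponent gives the sample complexity of the removal scheme of [5, 6], optimised over all symmetric weightings and all decision rules (Theorem 4.1).

The link to geometry is Theorem 3.1, which realises a large class of integer polynomials as differences of influences.

The closest mathematical precedent is due to Borwein, Erdélyi and Kós [9]. They showed that the least supremum on $[0,1]$ of a non-zero polynomial of degree at most $N$ with coefficients in $\{-1,0,1\}$ is $e^{-\Theta(\sqrt N)}$. Related bounds govern mean-based trace reconstruction [10, 11]. We need much larger coefficients, together with a constant term of exactly $1$. To obtain both, we combine sigma-delta rounding, as used by Güntürk [12], with the pigeonhole argument of Bloch and Pólya [13]. Our signed weighting adapts the small-error search of Buhrman et al. [14], and our use of ordered monomials is in the spirit of Billera and Lee [15].

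### 1.3. Notation

(1) $F=1-f$ is the indicator of feasibility. (2) When (1) has a unique optimal set $\mathcal I^*$, its members are the *inliers* and the other points are the *outliers*. (3) $L=p\log(m/p)$ and $\kappa=\sqrt{mL}$, with natural logarithms. (4) $z=1-q$. (5) $\|P\|_1$ and $\|P\|_2$ are norms of the coefficient vector of a polynomial $P$. (6) $S+i$ means $S\cup\{i\}$. (7) The constants $c,C>0$, and those implied by $O,\Omega,\Theta$, are absolute unless we fix $p$.

## 2. Weighted Influences

This section defines the class of weightings and reduces it to polynomials in one variable. All proofs are in Appendix A.

### 2.1. Exchangeable weighted influences

A probability measure $\pi$ on the subsets of $\mathcal X$ is *exchangeable* if $\pi(S)$ depends only on $|S|$. These measures are exactly the mixtures of the Hamming($k$) measures, and they include every Bernoulli($q$) measure. Define

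$$\mathrm{Inf}^\pi_i[f]=\Pr_{S\sim\pi}\big[f(S\setminus\{i\})\ne f(S+i)\big].$$

We write $\mathrm{Inf}^q_i[f]$ in the Bernoulli case.

**Lemma 2.1.** *Let $\pi$ be exchangeable, let $S\sim\pi$, and put $S^\circ=S\setminus\{i,j\}$. Then*
$$\mathrm{Inf}^\pi_i[f]-\mathrm{Inf}^\pi_j[f]=\mathbb E\big[F(S^\circ+j)-F(S^\circ+i)\big].$$

### 2.2. From Bernoulli($q$) to all weightings

For a function $g$ on the subsets of an $N$-element set, its *mean polynomial* is its Bernoulli expectation,

$$R_g(z)=\sum_S g(S)(1-z)^{|S|}z^{N-|S|}.$$

**Lemma 2.2.** *Suppose $R_g=\sum v_{ab}\,z^a(1-z)^b$, with $a+b\le N$ in every term. Then every exchangeable $\pi$ satisfies*
$$|\mathbb E_\pi g|\le\sum|v_{ab}|\binom{a+b}{b}^{-1}.$$
*If $b\ge K$ in every term and $\pi$ is supported on sets of size less than $K$, then $\mathbb E_\pi g=0$.*

## 3. Analysis of weighted influence

We first show how closely an outlier can imitate an inlier, and then that it can come no closer.

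### 3.1. All weightings - inlier twins

**Theorem 3.1 (Prescribed Difference).** *Let $p\ge2$, $D\ge1$ and $m\ge2D+2$. Let $G$ be an integer polynomial with*
$$G(0)=1,\qquad G(1)=0,\qquad\|G\|_1\le2\binom{D+p}{p}.$$
*There are regression data with $p$ parameters, $O(pm+\deg G)$ points and a unique solution with $m$ outliers, which contain $m-2D-1$ disjoint pairs of an outlier $i$ and an inlier $j$ such that*
$$\mathrm{Inf}^q_i[f]-\mathrm{Inf}^q_j[f]=q^p(1-q)^{m-1}G(1-q)\qquad\text{for all }q\in(0,1).$$

The data use only $p+1$ distinct regressors, so for line fitting they lie on three vertical lines. As a small example, take $p=2$, $D=1$, $m=4$ and $G=(1-z)(1-2z)$. The construction has 17 points, and the difference is $q^3(1-q)^3(2q-1)$. An inlier then outranks an outlier for every $q<1/2$, so the ordering proved for ideal data does not extend to all data.

To defeat every weighting at once, we need the following polynomial.

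**Lemma 3.2.** *There is a constant $C_0$ with the following property. Let $d\ge2$, $D\ge C_0d$ and $M=\binom{D+d}{d}$. There are an integer $K=\Theta(\sqrt{D\log M})$ and an integer polynomial $G=(1-z)^K\sum_jv_jz^j$, of degree $O(K^2\log K)$, such that*
$$G(0)=1,\qquad\|G\|_1\le M,\qquad\sum_j|v_j|\binom{D+j+K}{K}^{-1}\le e^{-K}.$$

**Theorem 3.3 (Inlier Twins).** *Let $p\ge2$ and $m\ge Cp$. There are regression data with $p$ parameters, $O(mp\log^2m)$ points and a unique solution with $m$ outliers, which contain at least $m/2$ disjoint pairs of an outlier $i$ and an inlier $j$ such that*
$$\big|\mathrm{Inf}^\pi_i[f]-\mathrm{Inf}^\pi_j[f]\big|\le e^{-c\kappa}\qquad\text{for every exchangeable }\pi.$$
*Under Hamming($k$) with $k<c\kappa$, the two influences are exactly equal.*

The influences themselves are far larger than their difference. By Helly's theorem, each outlier is infeasible together with some set of at most $p$ inliers. Its influence is therefore at least $q^p(1-q)^{m-1}$, which is $\Omega(m^{-2})$ for line fitting at $q=2/m$.

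### 3.2. Signed Bernoulli weightings - a matching guarantee

**Theorem 3.4 (Signed Weighting).** *Let $p\ge1$, $m\ge3p$ and $1\le m'\le m$. Put $q_k=1-e^{-k/m}$. There are real weights $w_k$, $1\le k\le C\kappa$, depending only on $p,m,m'$, with $\sum_k|w_k|\le e^{C\kappa}$, such that the following holds. On all data with $p$ parameters and a unique solution with $m'$ outliers, every point $i$ satisfies*
$$\Big|\sum_kw_k\,\mathrm{Inf}^{q_k}_i[f]-\mathbb I(i\text{ is an outlier})\Big|\le\frac14.$$

Neither the weights nor the bound depend on $n$ or on the overlaps. Define the *best guaranteed separation* by

$$\mathrm{Sep}(m,p)=\inf_{\mathcal X}\ \min_{i\notin\mathcal I^*,\,j\in\mathcal I^*}\ \sup_\pi\big|\mathrm{Inf}^\pi_i[f]-\mathrm{Inf}^\pi_j[f]\big|.$$

Here $\pi$ is exchangeable, and $\mathcal X$ ranges over data with $p$ parameters and a unique solution with $m$ outliers.

**Corollary 3.5.** *For $p\ge2$ and $m\ge Cp$,*
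$$\mathrm{Sep}(m,p)=\exp\Big(-\Theta\big(\sqrt{mp\log(m/p)}\big)\Big).$$

Indeed, Theorem 3.3 gives the upper bound. By Theorem 3.4 with $m'=m$, any outlier and any inlier differ by at least $1/(2\sum|w_k|)$ at some $q_k$.

## 4. Removal algorithms with weighted influences

The algorithms of [5, 6] re-estimate influences after every removal and finish with a local expansion. One might hope that this avoids the obstruction above. For $p\ge3$ it does not.

A *basis* of a set is an inclusion-minimal subset with the same minimax residual.

**Definition (Basis-Removal Method).** The method starts with all points. While the current set is infeasible, it is told the labels of a basis $\mathcal B$ (the first in a fixed order on label sets). It then draws samples and removes one point of $\mathcal B$.

For each sample it chooses, adaptively, an exchangeable measure on the current set, and a subset $S$ is drawn from that measure. It learns $|S|$, $S\cap\mathcal B$, and the value of $f$ on every set that agrees with $S$ outside $\mathcal B$.

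The method may know $n$, $p$ and the number of outliers, but sees nothing else during removal. Afterwards, with full access to the data, it may output any feasible superset of the remaining points.

This covers Algorithm 1 of [6] with its estimator and its local expansion, and also the Hamming variant.

**Theorem 4.1 (Sample Complexity).** *Let $p\ge3$ and $m\ge Cp$.*

*(i) Fix an integer $\Delta\ge1$ and a basis-removal method that draws at most $e^{c\kappa}$ samples in total. There are regression data with $p$ parameters and a unique solution with $m\Delta$ outliers, on which the method rejects at least $(m+1)\Delta$ points with probability at least $2/5$.*

*(ii) There is a basis-removal method that draws at most $e^{C\kappa}$ samples and, on all data with $p$ parameters and a unique solution with $m$ outliers, returns that solution with probability at least $9/10$.*

With $\Delta=1$ the two parts match. Larger $\Delta$ shows that the loss need not be a single point. For fixed $p\ge3$ and small $\eta$, approximating the number of outliers within a factor $1+\eta$, with probability $2/3$, takes $\exp(\Omega(\sqrt{\eta^{-1}\log\eta^{-1}}))$ samples.

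## 5. Conclusion

For $p\ge2$, a unique solution and large $m/p$, we have determined the best worst-case separation offered by symmetric weighted influences, up to a constant in the exponent. For $p\ge3$ we have done the same for the sample complexity of basis removal. Polynomially many samples cannot give such methods a general guarantee of optimality, whatever symmetric weighting they use.

These results have limitations. The constants are not optimised, and the constructed data are adversarial, with repeated regressors and points near the edge of the tolerance band. They say little about the benchmarks in [5, 6]. Sampling guided by residuals is not exchangeable and is not covered. Finally, the bounds concern influence-based methods only: for regression in fixed dimension, MaxCon itself is solvable in polynomial time [3].

## Appendix A. Proofs of theoretical results

We use two published results.

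**Coppersmith–Rivlin inequality** ([16], in the form of [17]). There is an absolute constant $b_0\ge1$ such that, for $1\le\lambda\le N$, every real polynomial $P$ of degree at most $\sqrt{N\lambda}/4$ satisfies
$$|P(0)|\le e^{b_0\lambda}\max_{j\in\{1,\dots,N\}}|P(j)|.$$

**Wegner's theorem** [18]. The nerve of finitely many convex sets in $\mathbb R^p$ is $p$-collapsible. In particular, the index sets with non-empty intersection, including $\emptyset$, can be partitioned into intervals $\{S:\sigma\subseteq S\subseteq\sigma'\}$ with $|\sigma|\le p$.

### A.1. Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* By monotonicity, $\mathrm{Inf}^\pi_i[f]$ is the expectation of

$$\mathbb I(j\notin S)\,[F(S^\circ)-F(S^\circ+i)]+\mathbb I(j\in S)\,[F(S^\circ+j)-F(S^\circ+i+j)].$$

Write the same expression with $i$ and $j$ exchanged. The pairs $(S^\circ,\mathbb I(i\in S))$ and $(S^\circ,\mathbb I(j\in S))$ have the same law, so we may use the indicators of $j$ in both expressions. Subtracting gives the claim. ∎

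*Proof of Lemma 2.2.* Let $g_{ab}$ be the indicator that $a$ fixed points are absent and $b$ other fixed points are present. Its mean polynomial is $z^a(1-z)^b$. A mean polynomial determines the sum of its function over each level, and $\mathbb E_\pi$ depends only on these sums. Hence $\mathbb E_\pi g=\sum v_{ab}\,\mathbb E_\pi g_{ab}$.

The $\binom{a+b}{b}$ ways for exactly $b$ of these $a+b$ points to be present are disjoint and equally likely. So $0\le\mathbb E_\pi g_{ab}\le\binom{a+b}{b}^{-1}$. Also, $g_{ab}$ vanishes on sets of size less than $b$. ∎

### A.2. Half-spaces and stacks

It suffices to construct systems of half-spaces $\psi_i(\boldsymbol\theta)=\boldsymbol g_i^T\boldsymbol\theta+c_i\le0$ with $\boldsymbol g_i\ne0$, as we now show.

After a generic linear change of coordinates and a positive rescaling of each $\psi_i$, the last entry of $\boldsymbol g_i$ is $\sigma_i=\pm1$. Put

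$$v(S)=\min_{\boldsymbol\theta}\max\{0,\ \psi_i(\boldsymbol\theta):i\in S\},$$

and choose a minimiser $\boldsymbol\theta_S$ for each $S$. Take $\delta>0$ so small that $\varepsilon+\delta\psi_i(\boldsymbol\theta_S)\ge0$ for all $i$ and $S$. Set $\boldsymbol a_i=\sigma_i\boldsymbol g_i$ and $b_i=-\sigma_i(\varepsilon+\delta c_i)$.

The residual of point $i$ at $\delta\boldsymbol\theta$ is $|\varepsilon+\delta\psi_i(\boldsymbol\theta)|$. Therefore

$$\max\{\varepsilon,\ \text{minimax residual of }S\}=\varepsilon+\delta v(S).\tag{2}$$

Thus the regression data have the same feasible sets as the half-spaces. The bases of an infeasible set are its minimal subsets with the same value of $v$.

A *stack* is a list of constraints, numbered from $0$, each of which implies the next. The *index* of $S$ in a stack is the position of the first member that lies in $S$, or the length of the stack if there is none. Under Bernoulli sampling, the index equals $e$ with probability $(1-z)z^e$ for $e$ below the length. It is at least $t$ with probability $z^t$ for $t$ up to the length.

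Fix $d,D\ge1$. For $\boldsymbol e\in\mathbb Z_{\ge0}^d$, put $|\boldsymbol e|=\sum e_i$ and

$$\varphi_i(e)=e\big(1+(D+1)^{-i}\big),\qquad\Phi(\boldsymbol e)=\sum_{i=1}^d\varphi_i(e_i).$$

**Lemma A.1.** *Let $G$ be an integer polynomial with $G(0)=1$, $G(1)=0$ and $\|G\|_1\le2M$, where $M=\binom{D+d}{d}$. There are an integer $\tau\le D+\deg G$ and non-increasing functions $\alpha,\beta:\{0,\dots,\tau\}\to[0,D+1]$ with $\alpha(\tau)=\beta(\tau)=0$, such that*
$$F_\alpha(\boldsymbol e,t)=\mathbb I(\Phi(\boldsymbol e)\ge\alpha(t)),\qquad F_\beta(\boldsymbol e,t)=\mathbb I(\Phi(\boldsymbol e)\ge\beta(t))$$
*have the following properties.*

*(a) Both equal $1$ when $|\boldsymbol e|>D$.*

*(b) The minimum of $|\boldsymbol e|+t$ subject to $F_\alpha=1$ is $D$, attained only at $\boldsymbol e=(D,0,\dots,0)$, $t=0$. If $F_\beta=1$, then $|\boldsymbol e|+t\ge D+1$.*

*(c) Let $\boldsymbol e$ be the indices of a Bernoulli sample in $d$ disjoint stacks of length greater than $D$, and let $t$ be its index in a further stack of length $\tau$. Then $\mathbb E[F_\alpha-F_\beta]=(1-z)^dz^DG(z)$.*

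*Proof.* There are $M$ vectors with $|\boldsymbol e|\le D$. For these, $\Phi(\boldsymbol e)-|\boldsymbol e|\in[0,1)$ has base-$(D+1)$ digits $e_1,\dots,e_d$, so $\Phi$ is injective on them. List them as $\boldsymbol e^1,\dots,\boldsymbol e^M$ in decreasing order of $\Phi$. Then $|\boldsymbol e^s|$ is non-increasing in $s$, and $\boldsymbol e^1=(D,0,\dots,0)$.

The positive and negative parts of $G$ have equal mass, at most $M$. Padding with copies of $z-z$, write

$$G=\sum_{s=1}^M\big(z^{j_s}-z^{j'_s}\big),\qquad0=j_1<j_2\le\dots\le j_M,\qquad1\le j'_1\le\dots\le j'_M.$$

The sequences $t_s=j_s+D-|\boldsymbol e^s|$ and $t'_s=j'_s+D-|\boldsymbol e^s|$ are non-negative and non-decreasing. Let $\tau=\max(t_M,t'_M)$ and

$$\alpha(t)=\min\big(\{D+1\}\cup\{\Phi(\boldsymbol e^s):t_s\le t\}\big).$$

Define $\beta$ in the same way from $t'_s$.

Part (a) holds because $\Phi(\boldsymbol e)\ge|\boldsymbol e|$. Since $t_s$ is non-decreasing, $F_\alpha(\boldsymbol e^s,t)=1$ exactly when $t\ge t_s$, and likewise for $\beta$. Part (b) follows from $|\boldsymbol e^s|+t_s=D+j_s$ and $|\boldsymbol e^s|+t'_s=D+j'_s$. For (c), the expectation is

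$$\sum_s(1-z)^dz^{|\boldsymbol e^s|}\big(z^{t_s}-z^{t'_s}\big)=(1-z)^dz^DG(z).\qquad∎$$

### A.3. Proof of Theorem 3.1

Apply Lemma A.1 with $d=p$. Put $\nu=m-D$ and $\Lambda=2(p+1)(m+1)$. Work in the $p$-dimensional affine space

$$u_1+\dots+u_{p-1}+u_A+u_B=\Lambda,$$

with the following stacks.

| Stack | Constraints | Range |
|---|---|---|
| $\mathcal C_l$ for $1\le l<p$ | $u_l\le\varphi_l(e)$ | $0\le e\le m$ |
| $\mathcal H_A$ | $u_A\le\varphi_p(e)$ | $0\le e<\nu$ |
| $\mathcal H_B$ | $u_B\le\varphi_p(e)$ | $0\le e<\nu$ |
| $\mathcal T_A$ | $u_A\le\Lambda-\alpha(t)$ | $0\le t<\tau$ |
| $\mathcal T_B$ | $u_B\le\Lambda-\beta(t)$ | $0\le t<\tau$ |

All the bounds $\varphi_l(e)$ are at most $2m$. Hence every member of $\mathcal H_A$ implies all of $\mathcal T_A$, and likewise for $B$.

A subset is feasible exactly when its tightest bounds on the $p+1$ coordinates sum to at least $\Lambda$, where a missing bound counts as $+\infty$. This gives four cases.

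1. If $S$ meets both $\mathcal H_A$ and $\mathcal H_B$, it is feasible exactly when it misses some $\mathcal C_l$ entirely.
2. If $S$ meets neither, it is feasible.
3. If $S$ meets $\mathcal H_B$ but not $\mathcal H_A$, then $F(S)=F_\alpha(\boldsymbol e,t)$. Here $\boldsymbol e$ lists the indices in $\mathcal C_1,\dots,\mathcal C_{p-1},\mathcal H_B$, and $t$ is the index in $\mathcal T_A$.
4. If $S$ meets $\mathcal H_A$ but not $\mathcal H_B$, the same holds with $A,B$ exchanged and $\beta$ in place of $\alpha$.

In cases 3 and 4, stacks missed by $S$ are accounted for by Lemma A.1(a) and by $\alpha(\tau)=\beta(\tau)=0$.

A feasible set omits at least $m+1$ points in case 1, and at least $2\nu\ge m+1$ points in case 2. By Lemma A.1(b), it omits at least $\nu+D+1=m+1$ points in case 4. In case 3 it omits at least $\nu+D=m$ points, with equality for exactly one set. So the solution is unique, and its outliers are $\mathcal H_A$ and the first $D$ members of $\mathcal C_1$.

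For each $k$ with $D<k<\nu$, let $i$ and $j$ be the members in position $k$ of $\mathcal H_A$ and $\mathcal H_B$. These are $m-2D-1$ disjoint outlier–inlier pairs. We evaluate the expression of Lemma 2.1 under Bernoulli sampling.

Case 1 contributes equally to $\mathbb EF(S^\circ+j)$ and $\mathbb EF(S^\circ+i)$, so it cancels. The set $S^\circ+j$ is in case 3 with probability $z^{\nu-1}$. Its index in $\mathcal H_B$ is then the index of $S^\circ$ in the initial part of that stack, of length $k>D$. The same holds for $S^\circ+i$ in case 4. By Lemma A.1(c), the difference is

$$z^{\nu-1}(1-z)^pz^DG(z)=q^pz^{m-1}G(z).$$

The number of points is $(p-1)(m+1)+2\nu+2\tau=O(pm+\deg G)$. ∎

### A.4. Proof of Lemma 3.2

Put $\ell=\log M$, and set

$$N=\lfloor D/30\rfloor,\quad\lambda=\frac{\ell}{20b_0},\quad K=\Big\lfloor\frac{\sqrt{N\lambda}}4\Big\rfloor,\quad N_0=\lceil10K^2\log K\rceil,\quad J=30N_0.$$

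Since $d\ge2$, we have $D\le\sqrt{2M}$. Also $\ell\le d\log(e(1+D/d))$. So, as $D/d\to\infty$, we have $\ell\to\infty$ and $\ell/D\to0$ uniformly in $d$, while $J=O(\sqrt M\log^2M)$. For $C_0$ large we may therefore assume that $K$ and $M$ are large, and that

$$1\le\lambda\le N,\qquad\ell\le K\le N,\qquad N_0\le K^3,\qquad J\le M^{0.55}.$$

**Step 1: a real polynomial.** Consider the polynomials $P$ of degree less than $K$, with the maximum norm on $\{1,\dots,N\}$. By the Coppersmith–Rivlin inequality, the functional $P\mapsto-P(0)$ has norm at most $M^{1/20}$.

By the Hahn–Banach theorem there are reals $\xi_1,\dots,\xi_N$ with $\sum|\xi_j|\le M^{1/20}$ and $P(0)+\sum\xi_jP(j)=0$ for all such $P$. Taking $P(x)=\binom xk$ for $k<K$ shows that

$$Q(z)=1+\sum_{j=1}^N\xi_jz^j$$

is divisible by $(1-z)^K$. Moreover $\|Q\|_1\le M^{1/10}$.

**Step 2: rounding.** Set $u_0=1$. Choose $u_1,\dots,u_{J-1}\in[-\frac12,\frac12]$ in turn so that, with $U=\sum u_jz^j$, the first $J$ coefficients of $QU$ are integers. This is possible because $Q(0)=1$. Write

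$$QU=Z+z^JE,\qquad\deg Z<J.$$

Then $Z$ is an integer polynomial with $Z(0)=1$, and

$$\|Z\|_2\le\sqrt J\,\|Q\|_1,\qquad\|E\|_1\le J\|Q\|_1.$$

**Step 3: pigeonhole.** For $P=\sum_{j<N_0}\pm z^j$ with uniformly random signs, $\mathbb E\|PZ\|_2^2=N_0\|Z\|_2^2$. So at least $2^{N_0-1}$ choices satisfy $\|PZ\|_2^2\le2N_0\|Z\|_2^2$.

The numbers $P^{(k)}(1)/k!$ for $k<K$ are integers of absolute value at most $N_0^K$. Together they take at most

$$(2N_0^K+1)^K\le N_0^{2K^2}\le K^{6K^2}<2^{N_0-1}$$

values. Hence two of the choices, $P\ne P'$, agree on all of them.

Divide $(P-P')/2$ by its lowest term to obtain $G_0$. This polynomial has coefficients in $\{-1,0,1\}$, constant term $1$ and degree less than $N_0$. It is divisible by $(1-z)^K$, and $\|G_0Z\|_2\le\sqrt{2N_0}\,\|Z\|_2$.

Put $G=G_0Z$. Then $G(0)=1$, $\deg G<2J$, and

$$\|G\|_1\le\sqrt{2J}\,\sqrt{2N_0J}\,\|Q\|_1\le J^{3/2}M^{1/10}\le M.$$

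**Step 4: smallness.** If $A$ has degree at most $N'$ and is divisible by $(1-z)^K$, then

$$\|A/(1-z)^K\|_1\le\binom{N'}{K}\|A\|_1.$$

Indeed, the quotient has degree at most $N'-K$, and the coefficients of $(1-z)^{-K}$ up to that degree sum to $\binom{N'}K$. Now

$$\sum_jv_jz^j=G_0U\cdot\frac{Q}{(1-z)^K}\;-\;z^JE\cdot\frac{G_0}{(1-z)^K}.$$

Each of the two terms has its own saving. For the first, use $\binom{D+j+K}{K}\ge D^K/K!$. The second has only terms with $j\ge J$, where $\binom{D+j+K}{K}\ge J^K/K!$. With $\binom{N'}K\le N'^K/K!$, this gives

$$\sum_j|v_j|\binom{D+j+K}{K}^{-1}\le N_0J\|Q\|_1\Big[\Big(\frac ND\Big)^K+\Big(\frac{N_0}J\Big)^K\Big]\le M^{1.2}\,30^{-K}.$$

This is at most $e^{-K}$, because $\ell\le K$. ∎

### A.5. Proof of Theorem 3.3

Let $G$ be as in Lemma 3.2. Suppose that a function $g$ has mean polynomial $z^a(1-z)^bG$ with $a\ge D$ and $b\ge0$. Expand this as $\sum_jv_jz^{a+j}(1-z)^{b+K}$. No term has degree above that of the mean polynomial, and $\binom{a+j+b+K}{b+K}\ge\binom{D+j+K}{K}$. So Lemma 2.2 gives

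$$|\mathbb E_\pi g|\le e^{-K}\qquad\text{for every exchangeable }\pi.\tag{3}$$

The expectation is zero if $\pi$ is supported on sets of size less than $K$.

Now take $d=p$ and $D=\lfloor m/5\rfloor$. For $m\ge Cp$ we have $\log M=\Theta(L)$, and so $K=\Theta(\kappa)$. Apply Theorem 3.1 to $G$. It gives $m-2D-1\ge m/2$ pairs and $O(pm+K^2\log K)=O(mp\log^2m)$ points.

For each pair, the function in Lemma 2.1 has mean polynomial $z^{m-1}(1-z)^pG$. The law of $S^\circ$ is exchangeable, and $|S^\circ|\le|S|$. Both claims follow. ∎

### A.6. Proof of Theorem 3.4

**Step 1: the lowest coefficient.** The influence $\mathrm{Inf}^q_i[f]$ is the sum of $(1-z)^{|S|}z^{n-1-|S|}$ over the feasible sets $S\not\ni i$ for which $S+i$ is infeasible. Such a set has $|S|\le n-m'$, with equality only for $S=\mathcal I^*$. That set occurs exactly when $i$ is an outlier. Thus

$$\mathrm{Inf}^q_i[f]=z^{m'-1}\sum_{j\ge0}c_jz^j,\qquad c_0=\mathbb I(i\text{ is an outlier}).\tag{4}$$

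**Step 2: the other coefficients.** This is a Clarkson–Shor type estimate [19]. The influence is the difference of the mean polynomials of $S\mapsto F(S)$ and $S\mapsto F(S+i)$ on $\mathcal X\setminus\{i\}$. Each of these functions is either zero or the indicator of a nerve of convex sets in $\mathbb R^p$.

By Wegner's theorem, each mean polynomial $R$ is a sum of terms $(1-z)^{|\sigma|}z^{n-1-|\sigma'|}$ with $|\sigma|\le p$. For complex $z$ with $|z|=\rho<1$, it follows that

$$|R(z)|\le\Big(\frac2{1-\rho}\Big)^pR(\rho)\le\Big(\frac2{1-\rho}\Big)^p.$$

Take $\rho=e^{-p/m}$, so that $1-\rho\ge p/(2m)$. Cauchy's estimate gives

$$|c_j|\le He^{pj/m},\qquad H=2(4em/p)^p.\tag{5}$$

Since $m\ge3p$, we have $\max(p,\log m)\le L\le m/e$. In particular $\log(8Hm)=O(L)$.

**Step 3: a polynomial that isolates $c_0$.** Let $y_j=e^{-j/m}$ and $s=\lceil L\rceil\le m$. Write $T_k$ for the Chebyshev polynomials. For $1\le j<s$, put

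$$d_j=\big\lceil\sqrt{2m/j}\,\big\rceil,\qquad\gamma_j=\frac{1-\cos(\pi/(2d_j))}{1-y_j},\qquad A_j(y)=T_{d_j}\big(1-\gamma_j(1-y)\big).$$

Since $1-y_j\ge j/(2m)$, we have $\gamma_j\le\pi^2/8<2$. So $|A_j|\le1$ on $[0,1]$, while $A_j(1)=1$ and $A_j(y_j)=0$.

Next put

$$d_0=\big\lceil\sqrt{m/s}\,\log_2(8Hm)\big\rceil,\qquad B(y)=\frac{T_{d_0}(y/y_s)}{T_{d_0}(1/y_s)}.$$

Then $B(1)=1$ and $|B|\le1$ on $[0,1]$. For $0\le x\le1$ we have $T_k(1+x)\ge\frac12(1+\sqrt x)^k\ge\frac12\,2^{k\sqrt x}$. As $1/y_s\ge1+s/m$, it follows that $|B|\le1/(4Hm)$ on $[0,y_s]$.

Define

$$P(y)=y^{p+1}B(y)\prod_{1\le j<s}A_j(y)=\sum_{k\ge1}P_ky^k.$$

Its degree is $O(p+d_0+s+\sqrt{ms})=O(\kappa)$, and $P(1)=1$. By (5),

$$\sum_{j\ge1}|c_jP(y_j)|\le\frac1{4m}\sum_{j\ge s}e^{-j/m}\le\frac14.\tag{6}$$

**Step 4: the weights.** Set $w_k=P_ke^{k(m'-1)/m}$. By (4),

$$\sum_kw_k\,\mathrm{Inf}^{q_k}_i[f]=\sum_j c_j\sum_kP_ke^{-kj/m}=\sum_jc_jP(y_j).$$

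By (6), this is within $1/4$ of $c_0$.

Finally, $|P|\le1$ on $[0,1]$, so its coefficients in the basis $T_k(2y-1)$ are at most $2$ in absolute value. Since $\|T_k(2y-1)\|_1=T_k(3)\le6^k$, we get $\sum|w_k|\le e^{\deg P}\|P\|_1=e^{O(\kappa)}$. ∎

### A.7. Proof of Theorem 4.1

**Part (i): the data.** Put $d=p-1\ge2$ and $D=\lfloor m/5\rfloor$. Take $G$ from Lemma 3.2, so that $K=\Theta(\kappa)$, and take $\alpha,\beta,\tau$ from Lemma A.1.

Use coordinates $(u_1,\dots,u_d,s)$. The *core* consists of the stacks $u_l\le\varphi_l(e)$ for $0\le e\le D$, one for each $l$, and two further lists of constraints:

$$\sum_lu_l\ge\alpha(t)\,s,\qquad\sum_lu_l\ge-\beta(t)\,s\qquad(0\le t<\tau).$$

The first list is a stack on $s\ge0$, and the second on $s\le0$. For a subset of the core, let $\boldsymbol e,t_A,t_B$ be its indices. Write $F_A=F_\alpha(\boldsymbol e,t_A)$ and $F_B=F_\beta(\boldsymbol e,t_B)$.

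With $\nu=m-D-1$, add the following constraints:

- $\nu$ copies of $x$: $s\ge1$;
- $\nu$ copies of $y$: $s\le-1$;
- one constraint $w$: $s\le0$;
- one constraint $w'$: $s\ge0$.

A set containing $x$ and $y$, or $x$ and $w$, or $y$ and $w'$, is infeasible. Consider any other set.

If it contains $x$, its feasibility is $F_A$. Necessity follows from $s\ge1$ and $\alpha\ge0$, together with Lemma A.1(a) when a stack is missed. For sufficiency take $s=1$ and $u_l=\varphi_l(e_l)$. Likewise, if it contains $y$, its feasibility is $F_B$. If it contains neither, the origin satisfies it.

By Lemma A.1(b), a feasible set containing $x$ omits at least $\nu+1+D=m$ points, with equality for exactly one set. One containing $y$ omits at least $m+1$ points. One containing neither omits at least $2\nu\ge m+1$. So the solution is unique, it has $m$ outliers, and $w$ is one of them.

Now replace every point by $\Delta$ copies. The solution remains unique, with $m\Delta$ outliers. Every feasible set containing a copy of $w$ omits at least $(m+1)\Delta$ points.

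**The bases.** We use (2). After rescaling, $\psi_x=\gamma(1-s)$ and $\psi_y=\gamma(1+s)$ with the same $\gamma>0$.

A set containing both $x$ and $y$ has $v=\gamma$, since the origin satisfies all other constraints. A set missing all copies of either has $v<\gamma$, as one sees by moving $s$ slightly away from $0$. So while both types remain, the bases are exactly the pairs consisting of one $x$ and one $y$.

Once no $x$ remains, no copy of $w$ lies in a basis. To see this, take a minimiser for a set without $x$. If it has $s>0$, replace $s$ by $0$ and each $u_l$ by $\max(u_l,0)$. This increases no violation $\max(0,\psi_i)$, and it satisfies $w$. So adding $w$ to such a set never changes $v$.

Consequently, if the copies of $x$ are exhausted before those of $y$, the output contains $w$ and rejects at least $(m+1)\Delta$ points.

**The samples.** Form a second data set by exchanging the labels of the copies of $x$ with those of $y$, and the labels of the copies of $w$ with those of $w'$. Run the method on both data sets until one of the two label groups of $x$ and $y$ is exhausted. During this phase the core is intact, and equal current label sets give equal bases.

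For one sample $S$, condition on $|S|$ and on the part of $S$ outside the core. The set of original core constraints represented in $S$ is then exchangeable. On the first data set, the reply is a fixed function of $(F_A,F_B)$. On the second, it is the same function of $(F_B,F_A)$. The total variation distance between the laws of these two pairs is

$$\big|\Pr[F_A=1,F_B=0]-\Pr[F_A=0,F_B=1]\big|=|\mathbb E(F_A-F_B)|.$$

By Lemma A.1(c), the mean polynomial of $F_A-F_B$ is $(1-z)^dz^DG$. So (3) bounds this distance by $e^{-K}$.

If at most $h$ samples are drawn, the two runs can therefore be coupled to agree throughout the phase with probability at least $1-he^{-K}$. When they agree, they exhaust the same label group, and that group is $x$ in one of the two data sets. Hence, on one of them, $x$ is exhausted first with probability at least $(1-he^{-K})/2$. This is at least $2/5$ for $h\le e^K/5$, which proves (i).

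**Part (ii).** Suppose that only outliers have been removed so far, and that $m'\ge1$ of them remain. Then $\mathcal I^*$ is still the unique solution. The current basis is infeasible, so it contains an outlier. By Helly's theorem it has at most $p+1$ points.

Take the weights of Theorem 3.4 for $m'$, and put $W=\sum|w_k|$. Choose $k$ with probability $|w_k|/W$, and draw a Bernoulli($q_k$) sample. For each basis point $i$, record $W\,\mathrm{sign}(w_k)$ if flipping $i$ changes $f$, and $0$ otherwise. This is an unbiased estimate of $\sum_kw_k\mathrm{Inf}^{q_k}_i[f]$.

By Hoeffding's inequality, $O(W^2\log(mp))$ samples make all the averages accurate to less than $1/4$, with probability at least $1-1/(10m)$. In that event the largest average belongs to an outlier, which we remove.

After $m$ rounds the current set is $\mathcal I^*$ with probability at least $9/10$. The total number of samples is $e^{O(\kappa)}$. ∎
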